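# A short proof of consistent response prediction for latent structure network time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharyya, Sanna Passino, Trosset and Priebe predict the response of an unlabeled time series of networks by spectral embedding, raw stress minimization and linear regression. Their main theorem says that this prediction approaches the one based on the true regressors. Their proof imports a consistency theorem for the spectral embedding and a continuity theorem for multidimensional scaling on a continuum. We give a short proof that imports neither. The spectral step follows from the scalar Bernstein inequality and one eigenvector equation. The raw stress step follows by moving one embedded point onto another. We also make precise the standing consistency requirement of the theorem, and show by an example that this is necessary.

## 1 Introduction

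A collection of time series of networks on a common node set can be represented by *doubly unfolded adjacency spectral embedding* (DUASE; Baum et al., 2024), which assigns a matrix to each series. Acharyya et al. (2025) study a model in which the distances between the population matrices equal the distances between unknown scalars. They estimate the scalars by raw stress embedding and regress the observed responses on the estimates. Their Theorem 3 states that the resulting prediction approaches the one based on the true scalars.

Their proof rests on two external results. The first is the two-to-infinity norm consistency of DUASE. The second is the continuity theorem of Trosset and Priebe (2024), which uses a diameter bound for stress minimizers, compactness of a space of pseudometrics and the theory of point-to-set maps. The same framework underlies Trosset and Priebe (2026). The continuity theorem gives convergence in $L^p$, which does not by itself control the finitely many points that enter the regression.

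In this paper, both results are replaced by direct arguments. The main observation is that a stress minimizer cannot be improved by moving one point onto another. By the triangle inequality, each point therefore fits the data almost as well as its neighbours do. Averaging over neighbours then turns a small total stress into a small error in each individual distance. For the spectral step, we observe that the distance condition of the model forces a strong signal, so that entrywise bounds on a Gram matrix suffice.

Several ingredients come from earlier work. The three-stage plan and the use of invariance in the regression step are from Acharyya et al. (2025). Optimality of each point given the others is classical (Guttman, 1968), and is the "marginal problem" of Murray and Pickarski (2024). Trosset and Priebe (2024) also move points to obtain their diameter bound, and Arias-Castro and Vishwanath (2023) study the stability of stress minimization under noise. Row-wise analysis of the eigenvector equation follows Lyzinski et al. (2017) and Cape et al. (2019), and the entrywise comparison of powers of singular values adapts a device from the former. Passing to the Gram matrix is standard; see, for example, Braun (2023).

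*Section 2* fixes notation, and *Section 3* describes the model and its assumptions. *Section 4* states the results, and *Section 5* discusses them. The proofs and the example are in *Appendix A*.

## 2 Important definitions, notations and terminologies

We write $[N]=\{1,\dots,N\}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|B\|_{2,\infty}$ is the largest Euclidean norm of a row of $B$. Thus $\|BC\|_{2,\infty}\le\|B\|_{2,\infty}\|C\|$, with equality if $C$ is orthogonal.

### 2.1 Multilayer graphs and DUASE

There are $N$ time series, each consisting of $M$ directed graphs on $n$ nodes. Graph $l$ of series $k$ has probability matrix $P^{(k,l)}$ and adjacency matrix $A^{(k,l)}$. Given the probability matrices, all edges are independent Bernoulli variables, and there are no loops. The block matrices
$$\mathcal P=(P^{(k,l)})_{k\in[N],\,l\in[M]},\qquad \mathcal A=(A^{(k,l)})_{k\in[N],\,l\in[M]}$$
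have $p=nN$ rows and $q=nM$ columns.

Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ hold the top $d$ singular values of $\mathcal P$, with left and right singular vectors $U$ and $V$. Define $\hat\Sigma$ and $\hat U$ likewise from $\mathcal A$. The population and sample DUASE are
$$X=U\Sigma^{1/2},\qquad \hat X=\hat U\hat\Sigma^{1/2}.$$
The $n$ rows belonging to series $k$ form the blocks $X^{(k)}$ and $\hat X^{(k)}$.

### 2.2 Raw stress embedding

A raw stress embedding of an $N\times N$ dissimilarity matrix $\Delta$ is any global minimizer $z\in\mathbb R^N$ of
$$\sum_{i,j=1}^N\big(|z_i-z_j|-\Delta_{ij}\big)^2 .$$
Its *residuals* and *row residuals* are
$$e_{ij}=|z_i-z_j|-\Delta_{ij},\qquad \rho_i=\Big(\frac1N\sum_{j=1}^N e_{ij}^2\Big)^{1/2}.$$

## 3 Model and Methodology

Each series has a scalar pre-image $t_k$, and
$$\|X^{(i)}-X^{(j)}\|_{2,\infty}=|t_i-t_j|\qquad\text{for all } i,j\in[N].\tag{1}$$
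For a fixed $s\ge2$, we observe $y_k=\alpha+\beta t_k+\epsilon_k$ for $k\in[s]$, with independent $N(0,\sigma_\epsilon^2)$ errors. The response of series $r$ is predicted as follows.

**Algorithm 1** (PredTSGResp; Acharyya et al., 2025).

1. Compute $\hat\Delta_{ij}=\|\hat X^{(i)}-\hat X^{(j)}\|_{2,\infty}$ for $i,j\in[N]$.
2. Let $\hat z$ be a raw stress embedding of $\hat\Delta$.
3. Fit a least squares line to $(\hat z_k,y_k)_{k\in[s]}$, and return its value $\tilde y_r$ at $\hat z_r$.

Let $\hat y_r$ be the output of the last step with $t$ in place of $\hat z$. It is defined on the event $E$ that $t_1,\dots,t_s$ are not all equal. We assume that $E$ has positive probability. For an atomless law it has probability one.

All limits are taken as an index $K\to\infty$, with $N,M,n\to\infty$ and $d,s,r$ fixed. The model assumptions are those of the original paper.

**Assumption 1.** For all large $K$, $\operatorname{rank}(\mathcal P)=d$.

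**Assumption 2.** $M=o(n)$ and $N=o(n)$.

**Assumption 3.** The $t_k$ are i.i.d. from a compactly supported law $\nu$.

Acharyya et al. (2025, Section 3) also require the asymptotic regime to be one in which DUASE is consistent. For an orthogonal matrix $Q$, which may depend on the data, put $\eta_k=\|\hat X^{(k)}-X^{(k)}Q\|_{2,\infty}$. We take their requirement to mean that, for some $Q$,
$$\eta_k\to^P0\ \text{ for each }k,\qquad\text{and}\qquad \frac1N\sum_{k=1}^N\eta_k^2\to^P0.\tag{C}$$
The original paper displays only the first half of (C). The stress involves all $N$ series, however, and *Appendix A.3* shows that the theorem is false under (1), Assumptions 1–3 and the first half alone.

We do not obtain (C) by citation. We prove it whenever
$$\kappa:=\frac{\sqrt p\,\|\mathcal P\|_{2,\infty}}{\sigma_d}=O_P(1).\tag{S}$$
Condition (S) holds for latent position models with bounded positions and nondegenerate second moments, whatever the sparsity factor (*Appendix A.1*).

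## 4 Theoretical results

Our first result gives consistency of DUASE, uniformly over the series.

**Theorem 1.** *Suppose (1), Assumptions 1–3 and (S) hold. Then there are orthogonal matrices $Q$ such that $\|\hat X-XQ\|_{2,\infty}\to^P0$. In particular, (C) holds.*

The entries of $\hat\Delta$ are distances in a normed space, so they satisfy the triangle inequality. The following deterministic lemma exploits this.

**Lemma 1.** *If $\Delta$ is a pseudometric on $[N]$, then every raw stress embedding of $\Delta$ satisfies, for all $i,j,k$,*
$$\rho_i\le\rho_j+\Delta_{ij},\tag{2}$$
$$|e_{ik}|\le|e_{ij}|+|e_{kj}|+2\Delta_{ij}.\tag{3}$$

Neither left side involves $j$, so both inequalities may be averaged over the $j$ close to $i$. The first then passes from the total stress to a single row, and the second passes from rows to a single entry.

**Proposition 1.** *Suppose (1), Assumption 3 and (C) hold. Then, for all fixed $i,k$,*
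$$|\hat z_i-\hat z_k|\to^P|t_i-t_k|.$$

A least squares prediction depends on the regressors only through their distances. This gives the main result, Theorem 3 of Acharyya et al. (2025).

**Theorem 2.** *Suppose (1) and Assumptions 1–3 hold, together with either (S) or (C). Then, on $E$, for any choice of global minimizers $\hat z$,*
$$|\tilde y_r-\hat y_r|\to^P0 .$$

Their corollary on testing follows as well.

**Corollary 1.** *In the setting of Theorem 2, let $s\ge3$ and $\sigma_\epsilon>0$, and condition on $E$. Let $F^*$ and $\hat F$ be the $F$-statistics for $H_0:\beta=0$ computed from $t$ and from $\hat z$. For every $(\alpha,\beta)$ and every threshold $c$, we have $\mathbb P(\hat F>c)\to\mathbb P(F^*>c)$.*

## 5 Discussion

The raw stress step compares the minimizer with only two kinds of configuration: the true one, and those obtained by moving one point onto another. It needs no limiting optimization problem and no bound on the diameter of the embedding. The proofs of *Lemma 1* and *Proposition 1* apply unchanged when the pre-images and the embedding lie in $\mathbb R^c$. Compactness of the support of $\nu$ and the condition $N=o(n)$ are never used.

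As in the original theorem, the conclusion concerns global minimizers of the stress. We make no claim about the local minimizers that a numerical method may return.

## Appendix A: Background justifications and proofs

### A.1 Background justifications

**Condition (S).** Suppose $\mathcal P=\omega\,\Xi\Upsilon^T$, where $\omega>0$ is a sparsity factor and the rows of $\Xi\in\mathbb R^{p\times d}$ and $\Upsilon\in\mathbb R^{q\times d}$ are bounded latent positions. Suppose also that the smallest eigenvalues of $\Xi^T\Xi/p$ and $\Upsilon^T\Upsilon/q$ exceed a constant $c>0$ with probability tending to one. Then $\|\mathcal P\|_{2,\infty}=O(\omega\sqrt q)$ and, on that event, $\sigma_d\ge c\,\omega\sqrt{pq}$. Hence (S) holds.

**Standard inequalities.** If $S$ is a sum of independent Bernoulli variables and $\mathbb ES=\lambda$, Bernstein's inequality (Boucheron et al., 2013, Chapter 2) gives
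$$\mathbb P\big(|S-\lambda|>\sqrt{2\lambda x}+x\big)\le2e^{-x},\qquad x>0.\tag{4}$$
Weyl's inequality says that adding a symmetric matrix $G$ to a symmetric matrix moves each ordered eigenvalue by at most $\|G\|$.

### A.2 Proofs of theoretical results

**Proof of Theorem 1.** Write $\sigma=\sigma_d$ and $\mu=\|\mathcal P\|_{2,\infty}=\kappa\sigma/\sqrt p$.

*Step 1: the signal is strong.* From (1) and $X=\mathcal PV\Sigma^{-1/2}$,
$$\tfrac12\max_{i,j\in[N]}|t_i-t_j|\le\|X\|_{2,\infty}\le\kappa\sqrt{\sigma/p}.\tag{5}$$
The left side is nondecreasing in $N$ and almost surely eventually positive, so $p/\sigma=O_P(1)$. It therefore suffices to fix a constant $L$ and to condition on a matrix $\mathcal P$ with
$$\kappa\le L,\qquad p\le L\sigma.\tag{6}$$
All estimates below are uniform over such $\mathcal P$.

*Step 2: the Gram matrix.* Put $G=\mathcal A\mathcal A^T-\mathcal P\mathcal P^T$. Each entry of $\mathcal A\mathcal A^T$ is a sum of independent Bernoulli variables. For $i\ne j$, the mean of entry $(i,j)$ is at most $\mu^2$. It differs from $(\mathcal P\mathcal P^T)_{ij}$ by at most $2M$, since each row has $M$ forbidden loops. On the diagonal, both the mean and $(\mathcal P\mathcal P^T)_{ii}$ are at most $\sum_l\mathcal P_{il}\le\mu\sqrt q$.

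Apply (4) with $x=3\log p$ to every entry. With probability at least $1-2/p$,
$$|G_{ij}|\le2M+\mu\sqrt{2x}+x=o(\sigma)\quad(i\ne j),\qquad |G_{ii}|\le2\mu\sqrt q+2x=o(\sigma\sqrt p).$$
Here we used (6), $M=o(p)$ and $q=o(p^2)$, the last two being consequences of $M=o(n)$. Summing squares over one row, and then over all rows, gives
$$\|G\|_{2,\infty}=o(\sigma\sqrt p),\qquad\|G\|=o(\sigma p)=o(\sigma^2).\tag{7}$$
By Weyl's inequality, $\hat\sigma_d/\sigma\to1$. Hence $\theta:=\|G\|/\hat\sigma_d^2=o(p/\sigma)$.

*Step 3: the eigenvector equation.* Let $B_\gamma=\Sigma^\gamma U^T\hat U\hat\Sigma^{-\gamma}$. From $\hat U\hat\Sigma^2=(U\Sigma^2U^T+G)\hat U$ we obtain
$$\hat U=UB_2+G\hat U\hat\Sigma^{-2},\qquad \hat X=XB_{3/2}+G\hat U\hat\Sigma^{-3/2}.\tag{8}$$
The first identity gives $\|\hat U-UB_2\|\le\theta$. As $U$ and $\hat U$ have orthonormal columns, the singular values of $B_2$ are within $\theta$ of one. So $\|B_2-Q\|\le\theta$ for an orthogonal $Q$. Multiplying the same identity by $U^T$ gives $\|B_0-B_2\|\le\theta$.

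Entry $(a,b)$ of $B_\gamma$ is $(\sigma_a/\hat\sigma_b)^\gamma(U^T\hat U)_{ab}$, which is monotone in $\gamma$. Every entry of $B_{3/2}-B_2$ is thus at most $\theta$ in modulus, and $\|B_{3/2}-Q\|\le(d+1)\theta$. The second identity in (8), with (5)–(7), now yields
$$\|\hat X-XQ\|_{2,\infty}\le(d+1)\,\theta\,\|X\|_{2,\infty}+\frac{\|G\|_{2,\infty}}{\hat\sigma_d^{3/2}}=o\big(\sqrt{p/\sigma}\big)=o(1).\qquad\blacksquare$$

**Proof of Lemma 1.** Move $z_i$ to the position $z_j$, keeping the other points fixed. Only the terms in row and column $i$ of the stress change, and the stress cannot decrease. Since $|\Delta_{il}-\Delta_{jl}|\le\Delta_{ij}$,
$$N\rho_i^2\le\sum_{l\ne i}\big(|z_j-z_l|-\Delta_{il}\big)^2\le\sum_{l=1}^N\big(|e_{jl}|+\Delta_{ij}\big)^2\le N(\rho_j+\Delta_{ij})^2,$$
where the last step is Minkowski's inequality. This proves (2). The triangle inequality gives
$$|e_{ik}-e_{jk}|\le|z_i-z_j|+\Delta_{ij}=e_{ij}+2\Delta_{ij},$$
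which proves (3). $\blacksquare$

**Proof of Proposition 1.** Residuals now refer to $\hat z$ and $\hat\Delta$. By (1) and the triangle inequality,
$$\big|\hat\Delta_{ij}-|t_i-t_j|\big|\le\eta_i+\eta_j.\tag{9}$$
The stress of $\hat z$ is at most that of $(t_1,\dots,t_N)$, so
$$\frac1N\sum_j\rho_j^2\le\frac1{N^2}\sum_{i,j}(\eta_i+\eta_j)^2\le\frac4N\sum_j\eta_j^2\to^P0.\tag{10}$$

Fix $i$ and $\delta>0$, and let $J=\{j\in[N]:|t_j-t_i|\le\delta\}$. Almost surely $t_i$ lies in the support of $\nu$, so the law of large numbers gives $|J|/N\to\nu([t_i-\delta,t_i+\delta])>0$. By the Cauchy–Schwarz inequality, for any random array $f_j$,
$$\frac1N\sum_{j=1}^Nf_j^2\to^P0\quad\Longrightarrow\quad\frac1{|J|}\sum_{j\in J}|f_j|\to^P0.\tag{11}$$
In particular, (9) and (C) show that the average of $\hat\Delta_{ij}$ over $j\in J$ is at most $\delta+o_P(1)$.

Average (2) over $j\in J$. By (10) and (11), $\rho_i\le\delta+o_P(1)$. As $\delta$ is arbitrary, $\rho_i\to^P0$ for every fixed $i$.

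It follows that (11) applies to $f_j=e_{ij}$ and to $f_j=e_{kj}$. Averaging (3) over $j\in J$ gives $|e_{ik}|\le2\delta+o_P(1)$. Hence $e_{ik}\to^P0$, and (9) completes the proof. $\blacksquare$

**Proof of Theorem 2.** By *Theorem 1*, (C) holds in either case. For regressors $w_k$, with bars denoting averages over $[s]$, the least squares prediction at $w_r$ is
$$\bar y+\frac{\sum_{i\in[s]}(y_i-\bar y)(w_i-\bar w)(w_r-\bar w)}{\sum_{i\in[s]}(w_i-\bar w)^2}.$$
With $D_{ij}=|w_i-w_j|^2$, expanding the squares shows that
$$(w_i-\bar w)(w_k-\bar w)=\frac1{2s^2}\sum_{j,l\in[s]}\big(D_{il}+D_{jk}-D_{ik}-D_{jl}\big).$$
So the prediction is a fixed rational function of the responses and of the finitely many distances indexed by $[s]\cup\{r\}$. On $E$, its denominator is positive at $w=t$. By *Proposition 1* and the continuous mapping theorem, on $E$ the prediction $\tilde y_r$ is defined with probability tending to one, and $\tilde y_r\to^P\hat y_r$. $\blacksquare$

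**Proof of Corollary 1.** Apply *Theorem 2* to each $r\in[s]$. The residual sum of squares based on $t$ is almost surely positive, so $\hat F\to^PF^*$. Given $t_1,\dots,t_s$, the statistic $F^*$ has a possibly noncentral $F$ distribution. Its law therefore has no atoms, and the claim follows. $\blacksquare$

### A.3 The first half of (C) is not enough

This example is not used in the proofs above. Take $d=s=2$, $r=3$, $M=N$, $\sigma_\epsilon>0$ and $t_k$ uniform on $(0,1)$, and write $t=(t_1,\dots,t_N)$. For $N\ge9$, put $h=\lfloor\sqrt N\rfloor$ and
$$w_3=N^{-1/4},\qquad w_k=N^2\ \ (k>h),\qquad w_k=0\ \text{ otherwise}.$$
Each graph is a disjoint union of two parts. The first encodes $t$. The second has a negligible population embedding, but its sample embedding is close to $w$.

The sizes of the parts depend on an integer $m$. At first, hold $N$ and $t$ fixed, with $\|t\|>1$, and let $m\to\infty$. The symbol $\sim$ means that a ratio tends to one in probability, uniformly over the indices.

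*First part.* It has $N^5m$ nodes, and all its edge probabilities in series $k$ equal $t_k\|t\|/\sqrt N$. It has rank one, singular value $N^5m\|t\|^2$, and population embedding $t_k$ at every node. Steps 2 and 3 above apply, since they use only (6) and $M=o(n)$. So its sample embedding converges uniformly to $t_k$. By (7) and Weyl's inequality, its top sample singular value is $\sim N^5m\|t\|^2$ and the next is $o_P(m)$.

*Second part.* For $c>0$, put $a_k=\zeta w_k/(w_k+c)$, where $\zeta$ is determined by $\sum_ka_kw_k=c$. Put $b=\|w\|^4/\zeta$. There are $m$ senders and $\lfloor bm^3/N\rfloor$ receivers. In series $k$, each edge from a sender to a receiver has probability $a_k/m$, and there are no other edges. This part has rank one, and its population embedding has entries between $0$ and $(b\|a\|^2)^{1/4}\le(N\zeta)^{1/4}\|w\|$. Since $\zeta\to0$ as $c\to0$, we can fix $c$ so that this bound is below $N^{-3}$.

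Let $S$ be the sample Gram matrix of the sender rows with $w_k>0$. Write $a_{(i)},w_{(i)}$ for the values attached to the series containing row $i$. By (4),
$$S_{ij}\sim bm^2\big(a_{(i)}1_{\{i=j\}}+a_{(i)}a_{(j)}/m\big),\qquad\text{so}\qquad\sum_jS_{ij}w_{(j)}\sim bm^2\zeta\,w_{(i)}.$$
By the Perron–Frobenius theorem, the top eigenvalue $\Lambda$ of $S$ is simple and has a positive unit eigenvector $u$. Pairing the last relation with $u$ gives $\Lambda\sim bm^2\zeta=m^2\|w\|^4$.

With $\xi=\sum_ja_{(j)}u_j/m$, the eigenvector equation reads $\zeta u_i\sim a_{(i)}(u_i+\xi)$. Since $a_{(i)}<\zeta$, it gives $u_i\sim\xi w_{(i)}/c$. After normalization, the sample embedding is $\Lambda^{1/4}u_i\sim w_{(i)}$. As $\|w\|^2<N^5\|t\|^2$, the top two singular vectors of $\mathcal A$ are the leading vectors of the two parts.

*The assumptions hold.* Now let $N\to\infty$, with $m$ so large that both sample embeddings are within $1/N$ of their limits with probability tending to one. Equation (1) holds whenever $\min_{i\ne j}|t_i-t_j|\ge N^{-3}$. The complementary event has probability $O(1/N)$, and on it we scale down the probabilities of the second part until (1) holds. Assumptions 1–3 are satisfied, and $\eta_k\le w_k+o_P(1)\to^P0$ for every fixed $k$.

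*The prediction fails.* With probability tending to one,
$$\hat\Delta_{ij}=\max\big(|t_i-t_j|,\,|w_i-w_j|\big)+O(1/N).$$
The configuration $w$ has stress $O(N^2)$, so every residual of $\hat z$ is $O(N)$. The groups $\{\hat z_k:k\le h\}$ and $\{\hat z_k:k>h\}$ therefore have diameter $O(N)$ and lie $N^2+O(N)$ apart. After a reflection, the second group lies to the right.

Fix $i$, and choose signs $\tau_j$ with $\tau_j(\hat z_i-\hat z_j)=|\hat z_i-\hat z_j|$. The quadratic $\sum_j(x-\hat z_j-\tau_j\hat\Delta_{ij})^2$ dominates $\sum_{j\ne i}(|x-\hat z_j|-\hat\Delta_{ij})^2$, with equality at $x=\hat z_i$. So $\hat z_i$ minimizes the quadratic, which gives the stationarity equation of Guttman (1968):
$$\hat z_i=\frac1N\sum_j\big(\hat z_j+\tau_j\hat\Delta_{ij}\big).$$
For $i\le h$, this reads $\hat z_i=C+(1-h/N)w_i+O(h/N)$, with $C$ independent of $i$. Hence $\hat z_2-\hat z_1=O(N^{-1/2})$, while $\hat z_3-\hat z_1=(1+o(1))N^{-1/4}$. The prediction
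$$\tilde y_3=y_1+(y_2-y_1)\,\frac{\hat z_3-\hat z_1}{\hat z_2-\hat z_1}$$
is therefore undefined or diverges in modulus, whereas $\hat y_3$ does not depend on $N$.
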